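# Correlation-Aware Object Placement with Two Resources: A Factor-Two Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlation-aware placement assigns objects to $n$ nodes so that objects requested together tend to share a node. Zhong, Shen, and Seiferas round a linear program to obtain a random placement that meets storage capacities in expectation and costs no more than the optimum in expectation. They suggest handling further resources by adding constraints. This paper shows that the guarantee does not survive a second resource. For every $n\ge3$, there are two-resource instances on which meeting the capacities in expectation costs arbitrarily close to $\beta_n=2-2/L_{n-1}$ times the linear programming value, or more. Here $L_j$ is the $j$th Lucas number. Assuming the Unique Games Conjecture and NP ≠ RP, no polynomial-time algorithm achieves a ratio below $\beta_n$ against the true optimum either. Under these assumptions, the best ratio is exactly $4/3$ for three nodes and the best constant ratio for unbounded $n$ is exactly $2$. For fractional placements in which all objects rank the nodes in the same order, we show that the worst rounding loss is $2-\varphi^{-n+O(\log n)}$, where $\varphi$ is the golden ratio.

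## 1 Introduction

An operation that reads objects on different nodes pays for communication between them. Zhong, Shen, and Seiferas [15] minimize this cost subject to a storage limit at each node. They solve a linear program (LP) and apply the randomized rounding of Kleinberg and Tardos [8]. The storage limits then hold in expectation, and the expected cost is at most that of the best feasible placement. Their Section 3.3 proposes to treat bandwidth and processing limits in the same framework.

We ask what cost guarantee is possible when a second resource is added and capacities still need to hold only in expectation. Kleinberg–Tardos rounding gives a factor of 2 for any number of resources, because it preserves the entire node distribution of every object. With two resources, only $2n$ aggregate loads are constrained, however many objects there are. One might hope to turn this freedom into a much better factor.

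We show that the freedom is worth very little. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, let $L_j=F_{j-1}+F_{j+1}$, and let $\varphi=(1+\sqrt5)/2$. For $n\ge 3$ put
$$\beta_n=2-\frac{2}{L_{n-1}}=2-\Theta(\varphi^{-n}).$$

- With two resources, no factor below $\beta_n$ can be guaranteed against the LP value (Theorem 1). This bound is unconditional.
- Assuming the Unique Games Conjecture and NP ≠ RP, no polynomial-time algorithm guarantees a factor below $\beta_n$ against the optimal placement (Theorem 2).
- Theorem 1 uses *sorted* fractional placements, in which all objects rank the nodes alike. Every such placement can be rounded with factor $2-2/(n^3F_{n+1})$ (Theorem 3). The base $\varphi$ is therefore exact for this class.

Section 1.1 motivates the setting. Section 2 proves the three theorems and discusses earlier work. Section 3 describes their scope, Section 4 gives numerical values, and Section 5 summarizes.

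### 1.1 Motivating Applications

A keyword index in a search engine uses disk space according to its length and processor time according to its query traffic. These two demands need not be proportional. Machines also differ, with some richer in storage and others in processing power. Index placement is then a two-resource problem. The same holds for database partitions that are limited by both space and network bandwidth.

## 2 Algorithmic Foundation

### 2.1 Problem Definition and the One-Resource Case

We are given objects $T$ and nodes $N=[n]=\{1,\dots,n\}$, with $n\ge3$. Each pair of objects has a weight $w(i,j)\ge0$, the product of its correlation and its communication overhead. For each resource $b$, object $i$ has size $s_b(i)\ge0$ and node $k$ has capacity $c_b(k)$. A placement $f:T\to N$ has
$$\operatorname{cost}(f)=\sum_{\{i,j\}:f(i)\ne f(j)}w(i,j),$$
and it is *feasible* if
$$\sum_{i:f(i)=k}s_b(i)\le c_b(k)\qquad\text{for all } b,k.\tag{1}$$
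A random placement is *feasible in expectation* if (1) holds for the expected loads.

For probability vectors $x,y$ on $N$, write $z(x,y)=\frac12\|x-y\|_1$. A *fractional placement* gives each object a probability vector $x_i$, subject to $\sum_i s_b(i)x_{i,k}\le c_b(k)$ for all $b,k$. The LP minimizes its cost
$$Z=\sum_{\{i,j\}}w(i,j)\,z(x_i,x_j).\tag{2}$$
A probability vector is *sorted* if its coordinates are nonincreasing. A fractional placement is sorted if all its vectors are.

Kleinberg–Tardos rounding [8] sends $i$ to $k$ with probability $x_{i,k}$, and it separates $i$ and $j$ with probability at most $2z(x_i,x_j)$. Its output is thus feasible in expectation and has expected cost at most $2Z$.

Lemma 2 of [15] states the separation bound without the factor 2, which is incorrect. For example, take the uniform vectors on $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$. Their three distances sum to $3/2$, but every outcome separates at least two pairs.

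With one resource, the expected cost is nevertheless at most the optimum. Whenever the instance is feasible, so is the fractional placement $x_{i,k}=c_1(k)/\sum_{k'}c_1(k')$. The LP value is therefore zero, and the factor 2 is harmless. This argument fails with two resources.

### 2.2 A Lower Bound for Triangular Rounding

Let $\Delta$ be the set of sorted probability vectors, and let $\Delta_t$ consist of those supported on $[t]$. A *rounding* on $X\subseteq\Delta$ is a random map $f:X\to N$, jointly measurable in the point and the randomness. It has *stretch* $\alpha$ if
$$\Pr[f(x)\ne f(y)]\le\alpha z(x,y)\qquad\text{for all }x,y\in X.$$
It is *triangular* if, for all $t$ and all $x\in X\cap\Delta_t$,
$$\Pr[f(x)>t]=0\qquad\text{and}\qquad\Pr[f(x)=t]=x_t.$$
This is much weaker than preserving every marginal. Section 2.3 shows that two resources enforce it in a limit.

Throughout this subsection, $f$ is a triangular rounding on $\Delta$ with finite stretch $\alpha$. We bound $\alpha$ by adding nodes one at a time, each at a much smaller scale than the last. At a small enough scale, a boundary of $f$ typically has only two sides. Each new node therefore needs to be reconciled with only two classes of earlier nodes. This lets the nodes' contributions to the bound grow like the Fibonacci numbers.

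Define budgets $d_1=1$, $d_j=F_{j-1}$ for $2\le j\le n-1$, and $d_n=d_{n-1}$. Since $d_1+\dots+d_j=F_{j+1}$ for $j<n$, we have
$$d_{t-1}\le d_t\le d_1+\dots+d_{t-2}\quad(3\le t\le n),\qquad \sum_{j=1}^n d_j=L_{n-1}.\tag{3}$$
A vector $v$ supported on $[t]$ is *$t$-admissible* if
$$\sum_jv_j=0,\qquad |v_j|\le d_j\ \text{ for all } j,\qquad \|v\|_1\le2d_t.$$

Use $(x_2,\dots,x_t)$ as coordinates on $\Delta_t$, and let $\Omega_t\subset\mathbb R^{t-1}$ be its interior. Write $\partial_v=\sum_{j=2}^tv_j\,\partial/\partial x_j$. When $v$ sums to zero, this is the derivative along $v$.

A *test function* on $\Omega_t$ is a jointly measurable random function $\psi\ge0$ with three properties. It is continuously differentiable in $x$. It vanishes outside a deterministic compact subset of $\Omega_t$. Both $\psi$ and $\nabla\psi$ have deterministic bounds. A test function may depend on $f$.

For $A\subseteq[t]$, define the flux
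$$J_t(\psi,A,v)=-\mathbb E\int_{\Omega_t}\mathbf 1[f(x)\in A]\,\partial_v\psi(x)\,dx.$$
It is linear in $\psi$ and $v$ and additive in $A$. Triangularity gives
$$J_t(\psi,[t],v)=0.\tag{4}$$

A *level-$t$ certificate* is a finite family of triples $(\psi_h,A_h,v_h)$, where $\psi_h$ is a test function on $\Omega_t$, $A_h\subseteq[t]$, and $v_h$ is $t$-admissible. We require $\sum_h\psi_h$ to be a deterministic probability density. The *value* of the certificate is $\sum_hJ_t(\psi_h,A_h,v_h)$.

**Lemma 1** *Every level-$n$ certificate has value at most $\alpha L_{n-1}/2$.*

**Proof:** Form a graph on $N$ with hubs $n-1$ and $n$. Join each $j\le n-2$ to each hub with capacity $d_j/2$. Join the hubs with capacity $F_{n-2}-F_{n-1}/2\ge0$. The total capacity is $L_{n-1}/2$.

Let $v$ be $n$-admissible and let $S\subseteq N$. If $S$ contains exactly one hub, its cut has capacity $d_n\ge\|v\|_1/2\ge|\sum_{j\in S}v_j|$. Otherwise we may assume, after complementing, that $S$ contains no hub. Its cut then has capacity $\sum_{j\in S}d_j\ge|\sum_{j\in S}v_j|$. By the max-flow min-cut theorem, $v=\sum_{ij}a_{ij}(e_i-e_j)$, where the sum is over edges and $|a_{ij}|$ is at most the capacity of $ij$.

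It now suffices to show that $\sum_h|J_n(\psi_h,A_h,u)|\le\alpha$ for $u=e_i-e_j$. A change of variables and dominated convergence give
$$J_n(\psi_h,A_h,u)=\lim_{\varepsilon\to0}\frac1\varepsilon\,\mathbb E\int\big(\mathbf 1[f(x+\varepsilon u)\in A_h]-\mathbf 1[f(x)\in A_h]\big)\psi_h(x)\,dx.$$
The difference of indicators has absolute value at most $\mathbf 1[f(x+\varepsilon u)\ne f(x)]$, whose expectation is at most $\alpha\varepsilon$. Sum over $h$ and use that $\sum_h\psi_h$ is a deterministic density. ∎

The next lemma makes precise the statement that boundaries have two sides.

**Lemma 2** *Let $\psi$ be a test function on $\Omega_t$, and let $C_1,C_2,C_3$ partition $[t]$, with empty parts allowed. For every $\eta>0$ there are test functions with $\psi_1+\psi_2+\psi_3=\psi$ and*
$$\mathbb E\int\mathbf 1[f(x)\in C_i]\,\|\nabla\psi_i(x)\|\,dx\le\eta\qquad(i=1,2,3).$$

**Proof:** Let $K$ be the deterministic compact set outside which $\psi$ vanishes. Fix a smooth function $q\ge\mathbf 1_K$ with compact support in $\Omega_t$. Fix a smooth, even, compactly supported probability density $\nu$ on $\mathbb R^{t-1}$. For small $\varepsilon>0$ put
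$$S(\varepsilon)=\frac1\varepsilon\iint q(x)\nu(y)\Pr[f(x)\ne f(x+\varepsilon y)]\,dy\,dx,$$
$$D(\varepsilon)=\frac1\varepsilon\iint q(x)\nu(y)\Pr\big[f(x)\notin\{f(x-\varepsilon y),f(x+\varepsilon y)\}\big]\,dy\,dx.$$
Finite stretch implies that $S$ is bounded.

Any three nodes $a,b,c$ satisfy
$$\mathbf 1[b\notin\{a,c\}]\le\mathbf 1[a\ne b]+\mathbf 1[b\ne c]-\mathbf 1[a\ne c].$$
Apply this inside $D$. The first two terms each contribute $S(\varepsilon)$, because $\nu$ is even. In the third term, shift $x$ by $\varepsilon y$. This changes $q$ by $O(\varepsilon)$, and the probability it multiplies is also $O(\varepsilon)$. Hence
$$0\le D(\varepsilon)\le2S(\varepsilon)-2S(2\varepsilon)+O(\varepsilon).$$
Summing over $\varepsilon=2^{-j}$ telescopes, so $D(2^{-j})\to0$.

Near $K$, define the local densities
$$\rho_i(x)=\int\nu(y)\mathbf 1[f(x+\varepsilon y)\in C_i]\,dy.$$
They are smooth, their gradients are $O(1/\varepsilon)$, and their sum is at most 1. Take a smooth $\theta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/3]$ and 0 on $[2/5,\infty)$. Set
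$$\psi_i=\psi\cdot\frac{\theta(\rho_i)}{\theta(\rho_1)+\theta(\rho_2)+\theta(\rho_3)}.$$
The denominator is at least 1. So these are test functions that sum to $\psi$, and $\|\nabla\psi_i\|\le C/\varepsilon$ for a deterministic $C$ independent of $\varepsilon$. Also, $\nabla\psi_i(x)=0$ unless $x\in K$ and $\rho_i(x)\le2/5$.

Suppose $f(x)\in C_i$ and $\rho_i(x)\le2/5$. Then both $f(x+\varepsilon y)$ and $f(x-\varepsilon y)$ lie outside $C_i$ for a set of $y$ of $\nu$-measure at least $1/5$. The expectation in the lemma is therefore at most $5C\,D(\varepsilon)$. Take $\varepsilon=2^{-j}$ with $j$ large. ∎

**Lemma 3** *For $2\le t\le n$ and every $\eta>0$, there is a level-$t$ certificate of value at least $d_2+\dots+d_t-\eta$.*

**Proof:** For $t=2$, take the single triple $(p,\{2\},e_2-e_1)$, where $p$ is a smooth density with compact support in $\Omega_2$. Its value is $-\int x_2\,p'(x_2)\,dx_2=1=d_2$.

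Now let $t\ge3$. Fix a level-$(t-1)$ certificate with value $V$ and density $p$. We construct level-$t$ certificates whose values approach $V+d_t$.

*Choosing vectors.* Consider one triple $(\psi,A,v)$. Split $v=v^+-v^-$ into its positive and negative parts, and let $m=\|v\|_1/2\le d_{t-1}$. By (3),
$$\sum_{j<t}(d_j-|v_j|)\ge d_t+d_{t-1}-2m\ge d_t-m\ge0.$$
So there is a vector $g$ supported on $[t-1]$ with $0\le g_j\le d_j-|v_j|$ and $\sum_jg_j=d_t-m$. Define
$$(C_1,\xi_1)=(A,\,v^+),\qquad(C_2,\xi_2)=([t-1]\setminus A,\,v^-),\qquad(C_3,\xi_3)=(\{t\},\,d_te_t-g).$$
Up to sign, the differences of these three vectors are $v$ and $d_te_t-g-v^\pm$. All of them are $t$-admissible.

*Adding a coordinate.* Let $\chi$ be a smooth probability density supported on $[s,2s]$, and put
$$\tilde\psi(x)=\psi(x_2,\dots,x_{t-1})\,\chi(x_t).$$
For small $s>0$, this is a test function on $\Omega_t$.

Let $\bar x$ be obtained from $x$ by moving the mass $x_t$ to node 1. For $x_t\le 2s$ we have $\Pr[f(x)\ne f(\bar x)]\le2\alpha s$. If $u$ is supported on $[t-1]$, then $\partial_u$ does not differentiate $\chi$, and so
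$$J_t(\tilde\psi,C,u)=J_{t-1}(\psi,C\cap[t-1],u)+O(s).$$
The implied constant does not depend on $s$. Together with (4) at level $t-1$, this gives
$$\sum_{l=1}^3J_t(\tilde\psi,C_l,\xi_l)=J_{t-1}(\psi,A,v)+d_t\,J_t(\tilde\psi,\{t\},e_t)+O(s).\tag{5}$$

Sum (5) over all triples. The functions $\tilde\psi$ add up to the deterministic density $p\chi$. By triangularity,
$$J_t(p\chi,\{t\},e_t)=-\int x_t\,\chi'(x_t)\,dx_t=1.$$
The total is therefore $V+d_t+O(s)$. Fix $s$ so that the error is as small as desired.

*Returning to two classes.* Split each $\tilde\psi$ into $\psi_1,\psi_2,\psi_3$ by Lemma 2. For each $i$, let $j$ and $k$ be the other two indices. By (4),
$$\sum_{l=1}^3J_t(\psi_i,C_l,\xi_l)=J_t(\psi_i,C_j,\xi_j-\xi_k)+J_t(\psi_i,C_i,\xi_i-\xi_k).$$
Lemma 2 makes the last term as small as desired. The triples $(\psi_i,C_j,\xi_j-\xi_k)$, three for each old triple, form a level-$t$ certificate with density $p\chi$. Its value is arbitrarily close to $V+d_t$. ∎

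**Lemma 4** *Every triangular rounding on $\Delta$ has stretch at least $\beta_n$.*

**Proof:** Lemmas 1 and 3, with (3), give $L_{n-1}-1\le\alpha L_{n-1}/2$. ∎

### 2.3 The Gap with Two Resources

For $0<\varepsilon<1$, give node $k$ the level $\ell_k=\varepsilon^{n-k}$. Price its two resources at
$$P_k=\ell_k^2\qquad\text{and}\qquad Q_k=(1-\ell_k)^2.$$
Call a rounding *$\varepsilon$-affordable* if, at every point $x$ of its domain,
$$\mathbb E\,P_{f(x)}\le\sum_kx_kP_k\qquad\text{and}\qquad\mathbb E\,Q_{f(x)}\le\sum_kx_kQ_k.\tag{6}$$

**Lemma 5** *For every $1\le\beta<\beta_n$, there are a rational $\varepsilon$ and a finite set $X\subset\Delta$ of rational vectors such that no $\varepsilon$-affordable rounding on $X$ has stretch $\beta$.*

**Proof:** For $\tau\in[0,1]$ we have $(1-\tau)P_k+\tau Q_k=(\ell_k-\tau)^2+\tau(1-\tau)$. Thus (6) implies
$$\mathbb E(\ell_{f(x)}-\tau)^2\le\sum_kx_k(\ell_k-\tau)^2.$$
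For $x\in\Delta_t$, take $\tau=0$ and $\tau=\ell_t$, and divide by $\ell_t^2$. This yields
$$\begin{aligned}\Pr[f(x)=t]+\varepsilon^{-2}\Pr[f(x)>t]&\le x_t+\varepsilon^2,\\(1-\varepsilon)^2\Pr[f(x)<t]&\le1-x_t.\end{aligned}\tag{7}$$

Suppose the lemma fails. Let finite sets $X_2\subseteq X_3\subseteq\cdots$ exhaust the rational points of $\Delta$. On $X_m$, choose a $(1/m)$-affordable rounding with stretch $\beta$. Along a diagonal subsequence, all finite-dimensional distributions converge. The limit defines a rounding $f$ of the rational points with stretch $\beta$. It is triangular by (7).

For $x\in\Delta$, form $x^{(j)}$ by rounding coordinates $2,\dots,n$ down to multiples of $2^{-j}$ and giving the remainder to node 1. This operation preserves each $\Delta_t$. By the Borel–Cantelli lemma, $f(x^{(j)})$ is almost surely eventually constant. Hence $x\mapsto\limsup_jf(x^{(j)})$ is a jointly measurable triangular rounding on $\Delta$ with stretch $\beta$. This contradicts Lemma 4. ∎

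**Theorem 1** *For every $n\ge3$ and $1\le\beta<\beta_n$, there is a finite instance with $n$ nodes and two resources that has the following properties. It has a sorted fractional placement of cost $Z>0$. Every random placement that is feasible in expectation has expected cost greater than $\beta Z$.*

**Proof:** Take $\varepsilon$ and $X=\{x_i:i\in T\}$ from Lemma 5. The stretch bounds and (6) are finitely many rational linear inequalities on a distribution over maps $T\to N$, and they have no solution. By Farkas' lemma, there are rational multipliers $w(i,j),s_1(i),s_2(i)\ge0$ such that every map $f:T\to N$ satisfies
$$\Lambda(f):=\operatorname{cost}(f)+\sum_i\big(s_1(i)P_{f(i)}+s_2(i)Q_{f(i)}\big)>\beta Z+B.\tag{8}$$
Here $Z$ is given by (2), and
$$B=\sum_k\big(P_kc_1(k)+Q_kc_2(k)\big),\qquad c_b(k)=\sum_is_b(i)x_{i,k}.$$

Use these numbers as the weights, sizes, and capacities. The vectors $x_i$ form a sorted fractional placement. If a random placement is feasible in expectation, the sum over $i$ in (8) has expectation at most $B$. Its expected cost therefore exceeds $\beta Z$. Finally, Kleinberg–Tardos rounding has expected cost at most $2Z$, so $Z>0$. ∎

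We call $\Lambda(f)$ the *priced cost* of $f$.

### 2.4 Hardness against the Optimal Placement

Theorem 1 limits algorithms that are analyzed against the LP. We now remove that restriction by the method of [7, 13], keeping track of loads and communication separately.

A *$\beta$-algorithm* is a randomized polynomial-time algorithm with the following guarantee. On every instance that has a feasible placement, its output is feasible in expectation, and its expected cost is at most $\beta$ times the least cost of a feasible placement.

A *unique game* is a bipartite graph with a permutation $\pi_{uv}$ of $[R]$ on each edge $uv$. A labeling $\lambda$ satisfies the edge if $\pi_{uv}(\lambda(v))=\lambda(u)$. The *value* of the game is the largest fraction of edges that one labeling satisfies. The Unique Games Conjecture [6] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

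We use the following theorem of Mossel, O'Donnell, and Oleszkiewicz [14] (see also [7]). Let $y$ be uniform in $[q]^R$, and form $y'$ by resampling each coordinate independently with probability $\delta\in(0,1)$. For every $\zeta>0$ there are $D$ and $\tau>0$, independent of $R$, with this property. If $G:[q]^R\to[0,1]$ has mean $\mu$ and all its degree-at-most-$D$ influences are at most $\tau$, then
$$\mathbb E[G(y)G(y')]\le\Pr[U\le a,\ U'\le a]+\zeta.$$
Here $U,U'$ are standard normal variables with correlation $1-\delta$, and $\Pr[U\le a]=\mu$.

The standard formula for the bivariate normal distribution gives
$$\mu-\Pr[U\le a,\ U'\le a]=\int_{1-\delta}^1\frac{e^{-a^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\ge\frac{e^{-a^2}\sqrt\delta}{9}.$$
So for each $\kappa\in(0,1/3)$ there is a constant $c=c(n,\kappa)>0$, independent of $\delta$, such that for suitable $D$ and $\tau$ every such $G$ satisfies
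$$1/n\le\mu\le1-\kappa\quad\Longrightarrow\quad\mathbb E[G(y)(1-G(y'))]\ge c\sqrt\delta.\tag{9}$$

**Theorem 2** *Assume the Unique Games Conjecture and NP ≠ RP. For every $n\ge3$ and $1\le\beta<\beta_n$, there is no $\beta$-algorithm for placement with $n$ nodes and two resources.*

**Proof:** Fix $\beta'\in(\beta,\beta_n)$ and take the instance of Theorem 1 for $\beta'$. By (8), every placement has priced cost above $\Theta=\beta'Z+B$.

Let $q\ge2$ be a common denominator of the $x_{i,k}$. Choose maps $g_i:[q]\to N$ with $|g_i^{-1}(k)|=qx_{i,k}$. For each pair of objects, choose a permutation $\sigma_{ij}$ of $[q]$ such that $g_i$ and $g_j\circ\sigma_{ij}$ differ on exactly a $z(x_i,x_j)$ fraction of $[q]$.

Choose $\kappa>0$ with $(1-3\kappa)\Theta>\beta Z+B$. Take $c$ from (9) and set $M=\lceil\Theta/(c\sqrt\delta)\rceil$. Since $M\delta\to0$ as $\delta\to0$, we can fix a rational $\delta$, then $D$ and $\tau$, and then $\eta$, so that
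$$\beta\big(Z+M|T|(\delta+2\eta)\big)+B<(1-3\kappa)\Theta,\qquad \eta\le\frac{\kappa\tau^2}{4Dn|T|}.\tag{10}$$

*Construction.* Given a unique game, draw a uniform edge $uv$, with $u$ on the left, and then a uniform edge $uv'$ at $u$. Draw $y,y'$ as above. Write $y^{uv}=(y_{\pi_{uv}(r)})_{r\in[R]}$.

The new objects are the triples $(i,v,y)$, where $i\in T$, $v$ is a right vertex, and $y\in[q]^R$. Such an object has sizes $s_b(i)\Pr[v]\,q^{-R}$. Capacities and prices are unchanged. Choose the pair weights so that a placement $\Phi$ has cost
$$\sum_{\{i,j\}}w(i,j)\Pr[\Phi(i,v,y)\ne\Phi(j,v,\sigma_{ij}y)]+M\sum_i\Pr[\Phi(i,v,y^{uv})\ne\Phi(i,v',y'^{\,uv'})],\tag{11}$$
where $\sigma_{ij}$ acts on each coordinate. The construction takes polynomial time.

*Games of value at least $1-\eta$.* Let $\lambda$ be an optimal labeling and put $\Phi(i,v,y)=g_i(y_{\lambda(v)})$. Every load equals its capacity, and the cost is at most $Z+M|T|(\delta+2\eta)$. The output of a $\beta$-algorithm therefore has expected priced cost at most the left side of the first inequality in (10).

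*Games of value at most $\eta$.* Fix any placement $\Phi$ and define
$$G_{i,u,k}(y)=\Pr_v[\Phi(i,v,y^{uv})=k\mid u].$$
Call $u$ *bad* if some $G_{i,u,k}$ has a coordinate whose degree-at-most-$D$ influence exceeds $\tau$. Label each bad $u$ by such a coordinate.

For each $v$, list the coordinates that have degree-at-most-$D$ influence at least $\tau/2$ in some function $\mathbf 1[\Phi(i,v,\cdot)=k]$. These influences sum to at most $D$ for each function, so the list has at most $2Dn|T|/\tau$ entries. Influences are convex and at most 1. Hence, for bad $u$, at least a $\tau/2$ fraction of its neighbors have a listed label that satisfies the edge. Labeling each $v$ at random from its list shows that
$$\Pr[u\text{ is bad}]\cdot\frac{\tau^2}{4Dn|T|}\le\eta.$$
By (10), $u$ is bad with probability at most $\kappa$.

The priced cost of $\Phi$ is an average over $u$ of nonnegative conditional values. Fix a $u$ that is not bad. Let $f_u(i)$ be a node $k$ that maximizes $\mathbb E\,G_{i,u,k}$, and call the maximum $\mu_i$. Note that $\mu_i\ge1/n$. There are two cases.

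- Some $\mu_i\le1-\kappa$. By (9), the second part of (11), conditioned on $u$, is at least $Mc\sqrt\delta\ge\Theta$.
- Every $\mu_i>1-\kappa$. Then a random copy of each object $i$ is placed at $f_u(i)$ with conditional probability above $1-\kappa$. The first part of (11) and the prices together contribute at least $(1-2\kappa)\Lambda(f_u)\ge(1-2\kappa)\Theta$.

Thus every placement has priced cost at least $(1-3\kappa)\Theta$.

Run a $\beta$-algorithm, and accept if its output has priced cost below $(1-3\kappa)\Theta$. This never accepts a game of value at most $\eta$. By (10) and Markov's inequality, it accepts a game of value at least $1-\eta$ with constant probability. Hence NP = RP, a contradiction. ∎

Since $\beta_n\to2$, the factor 2 from Section 2.1 is the best constant for unbounded $n$ under these assumptions.

Theorem 2 is also tight for $n=3$, where $\beta_3=4/3$. The matching rounding is known (see [11]). Order the three nodes at random and apply one common uniform threshold to the cumulative sums. Only the first and last coordinates determine the break points. So $x$ and $y$ are separated with probability at most $\frac23\|x-y\|_1=\frac43z(x,y)$.

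### 2.5 A Polynomial-Time Rounding for Sorted Placements

We now show that sorted fractional placements cannot give a base larger than $\varphi$. Put $\gamma=1/n^2$ and $\delta=1/(n^3F_{n+1})$. Let $p_a=\delta F_{n-a+1}$ for $2\le a\le n$, and let $p_{n+1}=0$. The identity $F_1+\dots+F_m=F_{m+2}-1$ gives
$$\sum_{a=2}^np_a=\frac\gamma n-\delta,\qquad p_j-\sum_{a\ge j+2}p_a=\delta\quad(2\le j\le n).\tag{12}$$
For $j\ge2$ define
$$m_j=(n-j+1)p_j+p_{j+1}+\sum_{2\le a<j}p_a.$$
By (12), $m_j<\gamma$.

**Algorithm 2.1: SORTED-ROUNDING**

Draw one uniform $U\in[0,1)$ and one rule from the table, and apply them to every object. An object with vector $x$ goes to node 1 unless the rule says otherwise.

| Rule | Probability | Assignment |
|---|---|---|
| $A_a$, $2\le a\le n$ | $p_a$ | node $a-1$ if $U<x_{a-1}$; node $a$ if $x_{a-1}\le U<x_{a-1}+\dots+x_n$ |
| $B_{a,j}$, $2\le a<j\le n$ | $p_a$ | node $j$ if $U<x_j$; node $a$ if $x_j\le U<x_a$ |
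| $C_j$, $2\le j\le n$ | $\gamma-m_j$ | node $j$ if $U<x_j$ |

These probabilities have total $\eta\le(n-1)\gamma$. With the remaining probability $1-\eta$, apply Kleinberg–Tardos rounding to the vectors
$$x'=\frac{(1-\gamma)x-(\eta-\gamma)e_1}{1-\eta}.$$

**Theorem 3** *Let $n\ge3$, and allow any number of resources. Given a sorted fractional placement of cost $Z$, Algorithm 2.1 produces a placement that is feasible in expectation and has expected cost at most $\big(2-\frac{2}{n^3F_{n+1}}\big)Z$.*

**Proof:** A sorted vector has $x_1\ge1/n$, and $(1-\gamma)/n\ge(n-2)\gamma\ge\eta-\gamma$. So $x'$ is a probability vector.

For $j\ge2$, rules $A_j$ and $B_{j,i}$ together give node $j$ the probability
$$p_j\Big(\sum_{i\ge j}x_i+\sum_{i>j}(x_j-x_i)\Big)=(n-j+1)p_jx_j.$$
This step uses sortedness. Adding rules $A_{j+1}$, $B_{a,j}$, and $C_j$ brings the total to $\gamma x_j$. The last step of the algorithm adds $(1-\gamma)x_j$. Thus every node $j\ge2$, and hence also node 1, receives its correct marginal. Feasibility in expectation follows.

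Now let $x,y$ be sorted and put $h=x-y$. The last step contributes at most $(1-\eta)\|x'-y'\|_1=(1-\gamma)\|h\|_1$ to their separation probability.

A rule in the table separates them only if $U$ falls between the two values of one of its thresholds. A threshold $x_j$ moves by $|h_j|$. The threshold $x_{a-1}+\dots+x_n$ equals $1-\sum_{j\le a-2}x_j$, so it moves by at most $\sum_{j\le a-2}|h_j|$. Summing over the rules, the coefficient of $|h_j|$ for $j\ge2$ is
$$p_{j+1}+\sum_{a\ge j+2}p_a+(n-j)p_j+\sum_{2\le a<j}p_a+\gamma-m_j=\gamma-\delta,$$
by (12). The coefficient of $|h_1|$ is $\sum_ap_a\le\gamma-\delta$. The total separation probability is therefore at most $(1-\delta)\|h\|_1=(2-2\delta)z(x,y)$. ∎

Let $\sigma_n$ be the least factor within which every sorted fractional placement can be rounded to a placement that is feasible in expectation. With two or more resources, Theorems 1 and 3 give
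$$\frac{2}{n^3F_{n+1}}\le2-\sigma_n\le\frac{2}{L_{n-1}}.$$
Hence $\sigma_n=2-\varphi^{-n+O(\log n)}$.

### 2.6 Related Work

Rounding that preserves every marginal is known as correlated sampling. Kleinberg and Tardos [8] achieve stretch 2, and this constant is optimal when the number of outcomes is unbounded [1, 2]. For $n$ outcomes, Li and Anantharam [11, Theorem 3] place the best stretch between $2-2/n$ and $\min\{2,(n+1)/3\}$. The usual example for the lower bound forbids a different node to each of $n$ objects, and its direct encoding as a placement problem takes $n$ resources. Theorem 1 takes only two, and its bound is strictly larger for every $n\ge5$.

Two resources can pin one terminal object to each node. To see this, give both terminal $k$ and node $k$ the vector $(1,k)$, and give all other objects size zero. Gaps for the multiway cut relaxation [3] therefore carry over to our problem. The largest we know of is 1.2325, due to Chakarov and Makarychev [4]. Hard capacities on several resources lead to a different problem, for which Makarychev and Makarychev [12] give algorithms that violate the capacities by a bounded factor.

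Our proofs borrow several ideas. Bounding a partition's cost through one vector field per class is the paired calibration method of Lawlor and Morgan [9]. Flow certificates of this kind also appear in [4]. The telescoping over scales in Lemma 2 is a form of coarse differentiation [5, 10]. Our addition is to let the fields depend on the rounding at a sequence of scales, which yields the Fibonacci growth and requires only triangularity. Theorem 2 adapts the conversion of LP gaps into hardness by Manokaran, Naor, Raghavendra, and Schwartz [13], using the noise test and decoding of Khot, Kindler, Mossel, and O'Donnell [7].

## 3 Additional Systems Issues

### 3.1 More Than Two Resources

Adding resources that no object uses extends Theorems 1 and 2 to any larger number of resources. Our upper bounds preserve all marginals, so they extend as well.

### 3.2 Instance Size and Capacity Slack

The instance in Theorem 1 comes from a compactness argument, and we give no bound on its number of objects. Since (8) is strict, the theorem tolerates some positive excess in the expected loads. That tolerance depends on $n$ and $\beta$. We make no claim for a fixed allowance, such as ten percent above capacity.

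## 4 A Quantitative Comparison

The table compares our two-resource bound with the classical bound for rounding that preserves every marginal. These are worst-case figures and do not predict behavior on particular workloads.

| Nodes $n$ | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $2-2/n$ (all marginals) | 1.333 | 1.5 | 1.6 | 1.8 | 1.9 |
| $\beta_n$ (two resources) | 1.333 | 1.5 | 1.714 | 1.973 | 1.9997 |

At ten nodes, the smallest system evaluated in [15], the LP-based guarantee of 2 can be lowered by at most $1/38$.

## 5 Summary

When capacities need to hold only in expectation, one resource allows placement at no more than the optimal cost. Two resources force a worst-case loss of at least $2-2/L_{n-1}$ against the LP. Under the Unique Games Conjecture and NP ≠ RP, every polynomial-time algorithm suffers the same loss against the optimum. For sorted fractional placements, the distance from 2 is $\varphi^{-n}$ up to a polynomial factor. We have not determined whether $\varphi$ remains the exact base for unsorted ones.
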